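# Graphical Least Squares on Arbitrary Graphs and the Sample Size Needed for Unbiased Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graphical least squares gives unbiased regression coefficients from fewer observations than covariates when the covariates follow a decomposable graph. This paper treats an arbitrary known graph, with Gaussian covariates and errors. The proposed estimator replaces the Gram matrix by its conditional expectation given the sufficient statistic of the graphical model. The sample size needed for coefficient $j$ is governed by an integer $r_j$ defined by the generic rigidity of the graph. With $r_j+1$ observations, the estimator is exactly unbiased conditionally on that statistic, and its truncations have arbitrarily small bias on compact parameter sets. With fewer than $r_j$, the worst-case bias of every estimator, linear or not, is bounded away from zero. Whenever an unbiased estimator with finite variance exists, the proposed estimator is one, and it has the smallest variance at $\beta=0$. Requiring a finite unconditional mean can cost a constant factor. For graphs of generic completion rank at most $r$, where $r\ge5$, $2r$ observations always suffice, and some of these graphs need more than $\frac{1+\sqrt5}{2}(r-3)$.

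**Keywords:** Graphical Model; Graphical Least Squares; Generic Completion Rank; Rigidity; Unbiased Estimation.

## 1 Introduction

### 1.1 Portfolio weights as regression coefficients

Several portfolio problems take the form of a linear regression

$$y=X\beta+\epsilon, \tag{1}$$

where the $N\times v$ matrix $X$ holds $N$ observed returns on $v$ assets. If $y$ holds the returns of an index or a liability, $\beta$ is its minimum-variance hedge. If $y$ is a vector of ones, the least squares coefficients are proportional to the sample tangency weights (Britten-Jones, 1999). Return histories are short, so often $N<v$ and $X'X$ cannot be inverted.

### 1.2 Unbiased regression with $N<v$ and its difficulties

Penalized estimators are biased. Debiased versions of the LASSO remove the bias only asymptotically, under sparsity assumptions (Zhang and Zhang, 2014; van de Geer et al., 2014).

Aldahmani and Dai (2015) and Aldahmani, Dai and Zhang (2019) showed that a graph on the covariates can give exact unbiasedness for every $\beta$. Their graphical least squares estimator (GLSE) needs a decomposable graph whose cliques have fewer than $N$ vertices. Their hybrid version (HGLSE) allows one large clique and remains unbiased outside it. Wiesel et al. (2010) obtained unbiased estimators of the concentration matrix, also for decomposable graphs.

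This leaves a basic question: given any graph and any $N$, which coefficients can be estimated without bias? Adding edges until the graph is decomposable can create very large cliques, even in a lattice. Regressing on a covariate and its neighbours needs more observations than there are neighbours. Neither device shows what is impossible.

The corresponding question for existence of the maximum likelihood estimator (MLE) of the covariance matrix has been studied through matrix completion and rigidity theory (Uhler, 2012; Gross and Sullivant, 2018; Blekherman and Sinn, 2019; Bernstein et al., 2021). There, the *generic completion rank* of the graph is an upper bound on the sample size, and it can be far from tight. Gross and Sullivant also showed that it is the exact threshold for existence of the score matching estimator. These results concern particular estimators and do not address bias.

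### 1.3 The new results and paper structure

We work with a known graph and Gaussian covariates and errors. There are three main results.

1. The GLSE extends to every graph. For each coefficient, a local version of the generic completion rank determines, to within one observation, when conditional unbiasedness or arbitrarily small bias is possible (Theorem 3.1). The lower bound covers all estimators.
2. If any estimator is unbiased with finite variance, then so is the general GLSE, and its variance at $\beta=0$ is no larger (Theorem 3.2).
3. Unconditional unbiasedness of all coefficients needs at least the generic completion rank and at most twice that number of observations (Theorem 4.1). The factor two cannot be lowered below the golden ratio (Theorem 4.2). The best factor is left open.

Section 2 gives the notation and the estimator. Sections 3 and 4 state the theorems. Section 5 applies them to particular graphs and to portfolios, and Section 6 concludes. The main proofs are in the appendices.

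## 2 Preliminaries

### 2.1 Notation

Let $G=(V,\mathcal E)$ be an undirected graph with $V=\{1,\dots,v\}$. Let $\mathcal L$ be the space of symmetric $v\times v$ matrices that vanish at all pairs of distinct non-adjacent vertices, and let $\mathcal L^+$ consist of its positive definite members.

The columns of $X$ are $x_1,\dots,x_v$, the submatrix with columns in $A$ is $X_A$, and $S=X'X$. Standard basis vectors are written $e_j$. The Moore–Penrose inverse of $M$ is $M^+$. The following condition is assumed throughout.

**Condition 2.1.** *The rows of $X$ are independent $\mathcal N(0,K^{-1})$ vectors, and (1) holds with $\epsilon\sim\mathcal N(0,\sigma^2I)$ independent of $X$. The graph is known, $\sigma>0$ is fixed, and $(\beta,K)\in\mathbb R^v\times\mathcal L^+$ is unknown.*

Our estimators do not use $\sigma$, while our lower bounds allow it to be known.

Let $T=T(X)$ be the vector of the products $t_{ik}=x_i'x_k$ with $i=k$ or $\{i,k\}\in\mathcal E$. The density of $X$ is proportional to $\exp(-\theta'T)$, where $\theta$ is a linear reparametrization of $K$ and ranges over an open set. Hence $T$ is complete and sufficient for the law of $X$. In particular, the law of $(X,y)$ given $T$ does not depend on $K$.

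An estimator $\phi(X,y)$ of $\beta_j$ is called

- *unbiased* if $E|\phi|<\infty$ and $E\phi=\beta_j$ for all $(\beta,K)$;
- *conditionally unbiased* if $E(|\phi|\mid T)<\infty$ and $E(\phi\mid T)=\beta_j$ almost surely for all $(\beta,K)$.

By completeness, unbiasedness is the same as conditional unbiasedness together with $E|\phi|<\infty$. For example, ordinary least squares on the complete graph with $N=v$ is conditionally unbiased but has no mean.

We also need some rigidity theory. For weights $\omega_\alpha$ indexed by the entries of $T$,

$$\sum_\alpha\omega_\alpha\nabla t_\alpha(X)=X\Omega, \tag{2}$$

where $\Omega\in\mathcal L$ has $\Omega_{ik}=\omega_{ik}$ on edges and $\Omega_{ii}=2\omega_{ii}$. A *stress* of $X$ is a matrix $\Omega\in\mathcal L$ with $X\Omega=0$. It *involves* $j$ if $\Omega e_j\ne0$.

Call $X$ *generic* if every subfamily of the gradients $\nabla t_\alpha(X)$ has its largest possible rank. Generic matrices form an open set whose complement has measure zero. By (2), some stress involves $j$ exactly when some $\nabla t_{jk}$ lies in the span of the other gradients. The answer is therefore the same for all generic $X$. Define

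$$r_j=\min\{N:\ \text{no stress of a generic } N\times v \text{ matrix involves } j\}. \tag{3}$$

Deleting a row preserves a stress, so a generic $X$ has a stress involving $j$ if and only if $N<r_j$. The number $r_j$ can be found by rank computations at a random matrix.

By Gross and Sullivant (2018, Theorem 2.4), $N\ge r_j$ means that no edge at $j$ lies in a circuit of the generic $(N-1)$-dimensional rigidity matroid of $G$. The generic completion rank is $\operatorname{gcr}(G)=\max_jr_j$ (Blekherman and Sinn, 2019, Proposition 1.2).

### 2.2 Basic idea

Although $S$ has rank at most $N$, its average over all designs with the same value of $T$ can have full rank. Define the *general GLSE* by

$$M=E(S\mid T),\qquad \hat\beta=M^+X'y. \tag{4}$$

Sufficiency makes $M$ a statistic. The weight vector $g^*=XM^+e_j$ of $\hat\beta_j$ satisfies $E(|g^*|^2\mid T)=(M^+)_{jj}$. Since $\operatorname{tr}S$ is a function of $T$,

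$$E(\hat\beta\mid T)=M^+M\beta,\qquad E(\hat\beta_j^2\mid T)\le (M^+)_{jj}\,(\sigma^2+|\beta|^2\operatorname{tr}S). \tag{5}$$

Thus $\hat\beta_j$ is conditionally unbiased exactly when $e_j$ lies in the range of $M$ almost surely.

Suppose $G$ is decomposable, with cliques $\mathcal C$ and separators $\mathcal D$, and $N>\max_{C\in\mathcal C}|C|$. Put

$$\hat K=\sum_{C\in\mathcal C}[(X_C'X_C)^{-1}]^\Gamma-\sum_{D\in\mathcal D}[(X_D'X_D)^{-1}]^\Gamma,$$

where $[\cdot]^\Gamma$ pads a matrix with zeros. Theorem 2.1 of Aldahmani et al. (2019) gives $E(\hat KS)=I$. Completeness then gives $\hat KM=I$, so (4) is their estimator $\hat KX'y$.

**Remark 1.** Conditioning on $T$ was used for knockoffs by Huang and Janson (2020). Lin et al. (2023) generate exchangeable copies of $X$ given $T$, following Besag and Clifford (1989). Such copies can stand in for $M$. Let $\bar S$ be the average Gram matrix of $X$ and its copies, generated independently of $\epsilon$. Given the unordered collection of designs, $\bar S^+X'y$ has mean $\bar S^+\bar S\beta$. Its $j$th entry therefore has conditional mean $\beta_j$ whenever $e_j$ lies in the range of $\bar S$, which can be checked from the output.

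## 3 The general GLSE

### 3.1 The sample size for one coefficient

**Theorem 3.1.** *Under Condition 2.1, the following hold for every graph and every vertex $j$.*

*(a) If $N\ge r_j+1$, then $\hat\beta_j$ is conditionally unbiased. The estimators $\hat\beta_j1\{(M^+)_{jj}\le L\}$ have finite variance, and their bias tends to zero as $L\to\infty$, uniformly on compact parameter sets.*

*(b) If $N\le r_j-1$, then no estimator of $\beta_j$ is unbiased or conditionally unbiased. Moreover, for every non-empty open parameter set $\Theta$ there is $b>0$ such that every estimator $\phi$ integrable throughout $\Theta$ satisfies*

$$\sup_{(\beta,K)\in\Theta}|E\phi-\beta_j|\ge b. \tag{6}$$

*At $N=r_j$ both outcomes occur. The conclusions of (a) hold for complete graphs. Those of (b) hold for the complete bipartite graph with parts of sizes $m\ge4$ and $m+1$, when $j$ is in the larger part.*

*Proof.* See Appendix C. □

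There is also an exact algebraic criterion for small bias, which includes the borderline case. A *null vector at $j$* is a polynomial map $u$ with values in $\mathbb R^v$ such that

$$Xu(T(X))=0\ \text{ for all }X\in\mathbb R^{N\times v},\qquad u_j(T(X))\not\equiv0. \tag{7}$$

It is a collinearity among the observed covariates that can be read off from $T$.

**Proposition 3.1.** *If a null vector at $j$ exists, the conclusions of Theorem 3.1(b) hold. Otherwise, on every compact parameter set, estimators $g(X)'y$ with bounded $g$ achieve arbitrarily small maximal bias for $\beta_j$.*

*Proof.* See Appendix B. □

### 3.2 Variance of the general GLSE

The next result is a Gauss–Markov theorem for $N<v$, in which the competing estimator need not be linear.

**Theorem 3.2.** *Suppose $\beta_j$ has an unbiased estimator $\phi$. Then $\hat\beta_j$ is conditionally unbiased, and for every $K$,*

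$$E_{0,K}\,\phi^2\ \ge\ \sigma^2E_K(M^+)_{jj}=E_{0,K}\,\hat\beta_j^2, \tag{8}$$

*where the subscript $0$ means $\beta=0$. If $\phi$ has finite variance for all parameters, then $\hat\beta_j$ is unbiased with finite variance for all parameters.*

*Proof.* See Appendix D. □

For a linear estimator $g'y$, the errors contribute $\sigma^2E|g|^2$ to the variance at every $\beta$. By (8), the general GLSE minimizes this contribution.

**Remark 2.** Let $j$ have degree $d<N-2$, and let $\xi$ be the residual of $x_j$ on its neighbours. Then $\xi'y/|\xi|^2$ is unbiased, and (8) gives $E(M^+)_{jj}\le K_{jj}/(N-d-2)$. The Cramér–Rao bound at $\beta=0$ with known $K$ is $\sigma^2K_{jj}/N$.

## 4 Unconditional unbiasedness

It remains to ask when an estimator can also be integrable. Let $c_j$ be the *core number* of $j$: the largest $c$ such that $j$ lies in a subgraph of minimum degree $c$.

**Theorem 4.1.** *Under Condition 2.1, if $N\ge c_j+3$, then $\beta_j$ has an unbiased estimator $g(X)'y$ with explicit rational weights. If $N\ge c_j+5$, then $\hat\beta_j$ is unbiased with finite variance. When $\operatorname{gcr}(G)\le r$ and $r\ge2$, these two conditions hold at every vertex for $N\ge2r$ and $N\ge2r+2$, respectively.*

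*Proof.* See Appendix E. □

For decomposable graphs, $\operatorname{gcr}(G)+1$ observations already give unbiasedness. One might expect a bounded number of extra observations to suffice in general. This is false.

**Theorem 4.2.** *Let $\tau=(1+\sqrt5)/2$. For every integer $r\ge5$ there are a graph with $\operatorname{gcr}(G)\le r$ and a vertex $j$ such that, under Condition 2.1, $\beta_j$ has no unbiased estimator for any $N\le\tau(r-3)$.*

*Proof.* See Appendix F. □

On these graphs, for $r+1\le N\le\tau(r-3)$, conditionally unbiased estimators exist, but none of them is integrable for all parameters. The cause is a rare event on which $T$ reveals a collinearity with extreme accuracy.

## 5 Examples and portfolio selection

**Decomposable graphs.** Here $r_j$ is the size of the largest clique containing $j$. Indeed, $N+1$ mutually adjacent vertices carry a stress $uu'$ with $Xu=0$, which involves all of them when $X$ is generic.

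Conversely, let $\Omega$ be a stress of a generic $X$, let $i$ be a vertex whose neighbours are mutually adjacent, and put $u=\Omega e_i$. If $u\ne0$, the clique of $i$ has more than $N$ vertices, so it supports a vector $w$ with $Xw=0$ and $w_i=1$. Subtracting $uw'+wu'-u_iww'$ removes $i$ from the stress. By induction, every stress is a sum of stresses on cliques with more than $N$ vertices.

Theorem 3.1 therefore shows that the bias of the HGLSE inside a clique with more than $N$ vertices cannot be removed by any method.

**Planar graphs.** These have $\operatorname{gcr}(G)\le4$ (Gross and Sullivant, 2018, proof of Corollary 3.11). Five observations make $\hat\beta$ conditionally unbiased, and ten make it unbiased with finite variance. This holds whatever the number of covariates, the degrees and the treewidth.

**Random graphs.** Join each pair independently with probability $\lambda/v$, with $\lambda$ fixed and $v\to\infty$. For $d\ge2$, let $\lambda_d$ be the $d$-orientability threshold, so that $\lambda_d\sim2d$. Peled (2026, Theorem 1.1) proved that, with probability tending to one, the edges are independent in the $d$-dimensional rigidity matroid if $\lambda<\lambda_d$ and dependent if $\lambda>\lambda_d$.

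Hence, for fixed $N\ge4$ and with probability tending to one, $\hat\beta$ is conditionally unbiased if $\lambda<\lambda_{N-2}$, while (6) holds for some coefficient if $\lambda>\lambda_{N-1}$. The sample size needed is about half the mean degree.

**Complete bipartite graphs.** With two parts of size $m\ge3$, the generic completion rank is $m$, while the MLE of $K$ exists almost surely from about $2\sqrt m$ observations (Blekherman and Sinn, 2019, Theorems 2.1 and 2.7). Between these sample sizes one can insert the MLE into the least squares formula, but no correction makes the result unbiased.

**Portfolios.** For centred, jointly Gaussian returns whose assets follow $G$, the theorems apply directly to the weights of a minimum-variance hedge. The impossibility results for unbiased estimation also apply to the unnormalized Markowitz weights $K\mu$.

**Corollary 5.1.** *Let the $N$ rows of $X$ be independent $\mathcal N(\mu,K^{-1})$, with $\mu\in\mathbb R^v$ and $K\in\mathcal L^+$ unknown. Then $(K\mu)_j$ has no unbiased estimator if $N<r_j$, or if $G$, $j$ and $N$ are as in Theorem 4.2.*

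*Proof.* This is an exponential family in which $\gamma=K\mu$ is the natural parameter of $X'\mathbf 1$. If $E\phi(X)=\gamma_j$ throughout, differentiation at $\gamma=0$ gives $E(\phi X'\mathbf 1)=e_j$, with an absolutely convergent expectation. Then $\phi(X)\mathbf 1'y$ is unbiased for $\beta_j$ under Condition 2.1, contrary to Theorem 3.1(b) or Theorem 4.2. □

## 6 Conclusion

For Gaussian designs with a known graph, graphical least squares does not need decomposability. Generic rigidity determines, coefficient by coefficient and to within one observation, when conditional unbiasedness and arbitrarily small bias are possible. Requiring an unconditional mean for all coefficients multiplies the worst-case sample size by an asymptotic factor between the golden ratio and two.

The exact factor remains open, as do the efficient computation of $M$ and quantitative variance bounds near the threshold. The positive results do not cover a graph selected from the same data.

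## A Auxiliary results

The joint density is $q_{\beta,K}/c(K)$, where

$$q_{\beta,K}(X,y)=\exp\{-\tfrac12\operatorname{tr}(KS)-|y-X\beta|^2/(2\sigma^2)\}.$$

Let $Q$ be a cube with centre $\beta_0$, half-diagonal $\rho$ and vertex set $Q^*$. The function $\beta\mapsto|y-X\beta|^2-|X(\beta-\beta_0)|^2$ is affine, so its minimum over $Q$ is attained on $Q^*$. Hence, for $\beta\in Q$,

$$q_{\beta,K}\le e^{\rho^2\operatorname{tr}S/(2\sigma^2)}\sum_{\gamma\in Q^*}q_{\gamma,K}=\sum_{\gamma\in Q^*}q_{\gamma,K-\rho^2\sigma^{-2}I}. \tag{9}$$

Also, $q_{\beta,K}$ decreases in $K$. Consequently, if $\phi$ is integrable throughout an open parameter set, then $E|\phi|$ is locally bounded there.

**Lemma A.1.** *If $\phi$ is unbiased for $\beta_j$, then $f(X)=\sigma^{-2}E_0(\phi X'y\mid X)$ is integrable, lies in the row space of $X$, and satisfies $E(f\mid T)=e_j$.*

*Proof.* The inequality $|s|\le e^s+e^{-s}$ gives, for $\eta>0$,

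$$\eta\,|\partial_{\beta_k}q_{\beta,K}|\le q_{\beta+\eta e_k,K-\eta^2\sigma^{-2}I}+q_{\beta-\eta e_k,K-\eta^2\sigma^{-2}I}.$$

For small $\eta$ and $\rho$, this bound and (9) justify differentiating $E\phi=\beta_j$ under the integral at $\beta=0$. The result is $E_Kf=e_j$ for every $K$, and completeness gives $E(f\mid T)=e_j$. The vector $f$ lies in the row space of $X$ because $X'y$ does. □

## B Proof of Proposition 3.1

*A null vector forces bias.* Let $u$ satisfy (7). Replacing $u$ by $u_ju$, we may assume $u_j\ge0$. Write $\frac12\operatorname{tr}(KS)=\theta'T$ and consider the constant-coefficient operator

$$D=\sum_ku_k(-\partial_\theta)\,\partial_{\beta_k}.$$

For every $(X,y)$,

$$Dq=\sigma^{-2}\{Xu(T)\}'(y-X\beta)\,q=0.$$

Choose a smooth, non-zero $\psi\ge0$ with compact support in $\Theta$, and put $w=D^*\psi$, where $D^*$ is the formal adjoint. Then $\int wq\,d\beta\,d\theta=0$. Since $E|\phi|$ is locally bounded, Fubini's theorem gives $\int wc\,E\phi\,d\beta\,d\theta=0$. On the other hand,

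$$\int wc\,\beta_j\,d\beta\,d\theta=\int\psi\,u_j(-\partial_\theta)c\;d\beta\,d\theta=\int\psi c\,E_Ku_j(T)\,d\beta\,d\theta>0.$$

Thus (6) holds with $b$ equal to this positive number divided by $\int|w|c\,d\beta\,d\theta$. In particular, no estimator is unbiased.

Suppose $\phi$ were conditionally unbiased. Fix a cube $Q$. Let $A_L$ be the event that $\operatorname{tr}S\le L$ and $E_\gamma(|\phi|\mid T)\le L$ for all $\gamma\in Q^*$. This event is determined by $T$ and does not depend on $K$.

By (9), $\phi1_{A_L}$ is integrable for $\beta\in Q$, and its mean is $\beta_jP_K(A_L)$. These probabilities are continuous in $K$ and increase to one. By Dini's theorem they converge uniformly on compact sets, which contradicts (6).

*Bias forces a null vector.* The bias of $g'y$ is $\{E_K(X'g)-e_j\}'\beta$. Let $\mathcal K\subset\mathcal L^+$ be compact. Suppose the constant $e_j$ is not a uniform limit on $\mathcal K$ of functions $K\mapsto E_K(X'g)$ with $g$ bounded.

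By the Hahn–Banach and Riesz theorems, some finite $\mathbb R^v$-valued measure $\nu$ on $\mathcal K$ annihilates all these functions and has $\nu_j(\mathcal K)\ne0$. Write the density of $X$ as $e^{-\theta'T}/c_0(K)$ and put

$$U(t)=\int e^{-\theta't}c_0(K)^{-1}\,\nu(dK).$$

This function is entire. Since $\int g'XU(T(X))\,dX=0$ for all bounded $g$, we have $XU(T(X))\equiv0$. Also $\int U_j(T(X))\,dX=\nu_j(\mathcal K)\ne0$.

Expand $U$ in homogeneous polynomials. Replacing $X$ by $sX$ and comparing powers of $s$ shows that each term $u$ satisfies $Xu(T(X))\equiv0$. At least one term has $u_j(T(X))\not\equiv0$, and it is a null vector at $j$. □

## C Proof of Theorem 3.1

*Part (a).* We first show that, for almost every $X$, some $W\in\ker dT_X$ has last row $e_j'$.

Split $X$ into its first $N-1$ rows $X_0$ and its last row $z'$, so that $T(X)=T(X_0)+T(z')$. We must solve

$$dT_{X_0}(W_0)=-dT_{z'}(e_j').$$

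By (2), a weight vector $\omega$ annihilates the range of $dT_{X_0}$ exactly when $X_0\Omega=0$. Its product with $dT_{z'}(e_j')$ is $z'\Omega e_j$. This vanishes for generic $X_0$, because $N-1\ge r_j$. The equation is therefore solvable.

Let $P(T)$ be the orthogonal projection onto $\ker M$. Since $E\{\operatorname{tr}(PSP)\mid T\}=\operatorname{tr}(PMP)=0$,

$$XP(T(X))=0\quad\text{for almost every }X. \tag{10}$$

The map $T$ has constant rank on the open set of generic matrices. That set is therefore covered by countably many charts $X(a,s)$, defined on open boxes, in which $T$ depends only on $a$ and the derivatives in $s$ span $\ker dT$.

By Fubini's theorem, for almost every $a$, (10) holds for almost every $s$. As $P$ does not depend on $s$, it then holds for every $s$ by continuity. Differentiating in $s$ shows that, for almost every $X$, $WP=0$ for all $W\in\ker dT_X$.

The matrix $W$ found above now gives $e_j'P=0$. Hence $e_j$ lies in the range of $M$, and (5) gives conditional unbiasedness. By (5), the truncated estimator has finite variance and bias $-\beta_jP_K\{(M^+)_{jj}>L\}$. Dini's theorem gives the uniform convergence.

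*Part (b).* We use the description of stresses as normals to the image of $T$, an idea from global rigidity (Connelly, 2005; Gortler et al., 2010).

Since $N<r_j$, some $\nabla t_{jk}$ belongs to a minimal linearly dependent family $\{\nabla t_\alpha:\alpha\in C\}$ at generic $X$. By the Jacobian criterion, $\{t_\alpha:\alpha\in C\}$ is a minimal algebraically dependent family. Let $F$ be a non-zero polynomial relation of least degree among its members.

Minimality of $C$ implies that $F$ contains $t_{jk}$. Minimality of the degree then implies $\partial_{jk}F(T(X))\not\equiv0$. Differentiating $F(T(X))=0$ and using (2) gives a polynomial matrix $\Omega(T)$ with $X\Omega(T)=0$ and $\Omega_{jk}(T(X))\not\equiv0$. Its $k$th column is a null vector at $j$, so Proposition 3.1 applies.

*The case $N=r_j$.* For the complete graph, $r_j=v$ and $M=S$ is almost surely invertible at $N=v$.

Now let $G$ be complete bipartite with $|A|=m\ge4$ and $|B|=m+1$, and take $N=m$. The $m\times(m+1)$ matrix $X_A'X_B$ is part of $T$. Its signed maximal minors form a polynomial vector $u(T)$ supported on $B$ with $X_A'Xu=0$. Since $X_A$ is almost surely invertible, $Xu\equiv0$.

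For $j\in B$ we have $u_j=\pm\det X_A\det X_{B\setminus j}\not\equiv0$, so the conclusions of (b) hold. Part (a) then forces $r_j\ge m$. Finally, $m+1\le\binom m2$ implies $\operatorname{gcr}(G)=m$ (Blekherman and Sinn, 2019, Theorem 2.1), so $r_j=m$. □

## D Proof of Theorem 3.2

Take $f$ from Lemma A.1. Equation (10) holds for every $N$, and $f$ lies in the row space of $X$, so $Pf=0$. Hence $Pe_j=E(Pf\mid T)=0$, and $\hat\beta_j$ is conditionally unbiased.

To prove (8), assume its left side is finite and put $g=\sigma^{-2}E_0(\phi y\mid X)$, so that $f=X'g$. Bessel's inequality gives $E_0(\phi^2\mid X)\ge\sigma^2|g|^2$. With $g^*=XM^+e_j$,

$$E(g'g^*\mid T)=E(f\mid T)'M^+e_j=(M^+)_{jj}=E(|g^*|^2\mid T).$$

Therefore $E(|g|^2\mid T)=(M^+)_{jj}+E(|g-g^*|^2\mid T)$, which gives (8).

If $\phi$ always has finite variance, then $E_K(M^+)_{jj}<\infty$ for every $K$. The density of $X$ at $K$, multiplied by $\operatorname{tr}S$, is at most a constant times the density at $K/2$. The bound in (5) is thus integrable, so $\hat\beta_j$ is unbiased with finite variance. □

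## E Proof of Theorem 4.1

We build vector fields that preserve $T$ and integrate by parts, as in Stein (1981). The vertex deletion order is the one used by Gross and Sullivant (2018, Theorem 3.7).

*The weights.* Put $c=c_j$. Repeatedly delete a vertex with at most $c$ remaining neighbours. By the definition of $c_j$, this eventually deletes $j$, and we stop there. Relabel so that the deleted vertices are $v,v-1,\dots,j$, in that order. For each $i\ge j$, the set $\mathrm{pa}(i)$ of neighbours with smaller labels has at most $c$ elements.

Put $F_i=\mathrm{pa}(i)\cup\{i\}$. Almost surely, $X_{F_i}$ has independent columns. Let $\Pi_i$ project onto the orthogonal complement of their span. For $p\in\mathrm{pa}(i)$, let $z_{ip}$ be the vector in that span with $z_{ip}'x_l=\delta_{pl}$ for $l\in F_i$.

Define $N\times N$ matrices by $R_i=0$ for $i<j$ and, for $i\ge j$,

$$R_i^0=-\sum_{p\in\mathrm{pa}(i)}z_{ip}x_i'R_p,\qquad R_i=R_i^0+\frac{\delta_{ij}-\operatorname{tr}R_i^0}{N-|F_i|}\,\Pi_i.$$

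The matrix $R_i$ depends only on $x_1,\dots,x_i$. For every vertex $i$ and edge $\{i,p\}$,

$$\operatorname{tr}R_i=\delta_{ij},\qquad x_i'R_i=0,\qquad x_p'R_i+x_i'R_p=0. \tag{11}$$

For $n\le N$, let $W^n$ be the vector field on $\mathbb R^{N\times v}$ whose $i$th column is $R_ie_n$. By (11), $dT(W^n)=0$. Define

$$g_n=-\operatorname{div}W^n=-\sum_{i,m}\frac{\partial(R_i)_{mn}}{\partial X_{mi}}.$$

*Moments.* Let $\xi_i$ be the residual of $x_i$ on $X_{\mathrm{pa}(i)}$, and put $\rho_i=|\xi_i|$. Let $\rho_{ip}$ be the distance from $x_p$ to the span of $X_{\mathrm{pa}(i)\setminus p}$. The dual basis vector $\bar z_{ip}$ of $x_p$ within $X_{\mathrm{pa}(i)}$ has length $1/\rho_{ip}$, and

$$z_{ip}=\bar z_{ip}-(\bar z_{ip}'x_i)\,\xi_i/\rho_i^2.$$

Write $\Lambda=1+\|X\|$, and let $C$ denote constants depending only on $N$ and $v$. Then

$$|z_{ip}|+\rho_i\|\nabla_{x_i}z_{ip}\|\le\frac{C\Lambda}{\rho_i\rho_{ip}},\qquad \rho_i\|\nabla_{x_i}\Pi_i\|\le C.$$

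Hence $\|R_i\|+\rho_i\|\nabla_{x_i}R_i\|$ is at most $C$ for $i=j$, and at most

$$C\Lambda^2\sum_{p\in\mathrm{pa}(i)}\frac{\|R_p\|}{\rho_i\rho_{ip}}$$

for $i>j$. By iteration, $\|R_i\|$ and $\|\nabla_{x_i}R_i\|$ are bounded by a polynomial in $\Lambda$ times a finite sum of terms

$$Z=\frac1{\rho_{i_k}}\prod_{l=1}^k\frac1{\rho_{i_l}\,\rho_{i_li_{l-1}}},$$

one for each path $j=i_0<i_1<\dots<i_k=i$ in $G$.

We claim that $EZ^q<\infty$ for independent standard normal entries whenever $0<2q<N-c$. Assign each factor of $Z$ to the path vertex whose distance it measures. Each vertex receives at most two factors, and each is a reciprocal distance to a subspace of dimension at most $c$ spanned by other columns. For $l<k$, the factors assigned to $i_l$ involve only columns with labels below $i_{l+1}$.

We may therefore integrate out $x_{i_k},\dots,x_{i_0}$ in turn, bounding each integral uniformly in the other columns. By the Cauchy–Schwarz inequality, each is at most $1+E(\chi^2_{N-c})^{-q}$, which is finite. This proves the claim.

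A polynomial times the density $p_K$ of $X$ is bounded by a multiple of a spherical normal density. Thus $R_i$, $\nabla_{x_i}R_i$ and $g$, multiplied by any polynomial, are integrable when $N\ge c+3$ and square integrable when $N\ge c+5$.

*Unbiasedness.* As a function of $x_i$, the matrix $R_i$ is smooth off a subspace of codimension at least three. Almost every coordinate line misses that subspace. Together with the moment bounds, this justifies integration by parts in each term of $g_n$. Since $p_K$ is a function of $T$, we have $W^n\cdot\nabla p_K=0$, and so

$$E(g'x_l)=\sum_n\int W^n\cdot\nabla(X_{nl}\,p_K)\,dX=E\operatorname{tr}R_l=\delta_{lj}.$$

Hence $g'y$ is unbiased. For $N\ge c+5$ it has finite variance, and Theorem 3.2 transfers both properties to $\hat\beta_j$.

*The bound in terms of $r$.* If $\operatorname{gcr}(G)\le r$, every subgraph on $n\ge r$ vertices has at most $(r-1)n-\binom r2$ edges (Gross and Sullivant, 2018, Theorem 3.2). For $r\ge2$, this excludes a subgraph of minimum degree $2r-2$ or more. Thus $c_j\le2r-3$. □

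## F Proof of Theorem 4.2

The graph is built so that one event, of probability of order $\delta^{N^2h}$, lets $T$ determine a collinearity to within $O(\delta^L)$, where $L$ is as large as we choose. Chains that amplify a small parameter also appear, by a different mechanism, in the semidefinite examples of Sturm (2000).

*The graph.* Put

$$a=r-3,\qquad h=\lfloor(\tau-1)a\rfloor,\qquad N=a+h=\lfloor\tau a\rfloor,\qquad L=N^2h+1.$$

Then $1\le h\le a$ and $Nh\le\tau(\tau-1)a^2=a^2$. It suffices to treat this $N$, since an estimator can ignore observations.

Start with a clique $W=\{w_1,\dots,w_h\}$. Add *copies* $w_{bl}$, for $b\le N$ and $l\le h$, each joined to all of $W$.

A *block* is a complete bipartite graph on new vertex sets $A$ and $B$, with $|A|=a$ and $|B|=N$. The $b$th vertex of $B$ is also joined to $w_{b1},\dots,w_{bh}$. All blocks share the same copies. The blocks form a tree with $L$ levels:

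- Level 1 has one block, whose set $B$ is joined to a new vertex $j$.
- Each block at a level $k<L$ has one child at level $k+1$ for every pair $(b,l)$. The child's set $B$ is joined to the $b$th vertex of the parent's set $B$. The child's set $A$ is joined to $w_{bl}$ and $w_l$.

*Step 1: $\operatorname{gcr}(G)\le r$.* Let $\Omega$ be a stress of an $r\times v$ matrix $X$. We show that, for almost every $X$, its columns vanish block by block, starting at level $L$.

Consider a block whose children have been dealt with. Let $o$ be the parent vertex, or $j$, that is joined to its set $B$. Let $w^*$ and $w$ be the copy and the member of $W$ joined to its set $A$; these are absent at level 1. The equations $X\Omega e_i=0$, for $i\in A\cup B$, form a linear system in the remaining entries of these columns. Its coefficients are polynomial in $X$, so it suffices to find one $X$ for which the only solution is zero.

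Identify $A$ with the integers modulo $a$ and put $\pi(b,l)=(b-1)h+l \bmod a$. For fixed $b$, this is injective in $l$. Each element of $A$ occurs at most $\lceil Nh/a\rceil\le a$ times. For every copy other than $w^*$, set $x_{w_{bl}}=x_{\pi(b,l)}$. Choose all other columns so that any $r=a+3$ of them are independent.

The equation at the $b$th vertex $t$ of $B$ involves only the columns of $X_A$ and $x_t,x_o,x_{w^*}$. It forces $\Omega_{tt}=\Omega_{to}=\Omega_{tw^*}=0$. For $s\in A$, it forces $\Omega_{ts}=0$, except when $s=\pi(b,l)$ with $w_{bl}\ne w^*$, in which case $\Omega_{ts}=-\Omega_{tw_{bl}}$.

The equation at $s\in A$ now involves only $x_s,x_{w^*},x_w$ and at most $a$ columns of $X_B$. These are independent, so all its coefficients vanish. The entries $\Omega_{tw_{bl}}$ then vanish too, as required.

Once the blocks are removed, $j$ is isolated and each copy has $h<r$ remaining neighbours, so their columns of $\Omega$ vanish. The same then holds for the $h$ vertices of $W$. Hence $\Omega=0$.

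*Step 2: a rare event.* From now on $X$ has $N$ rows and $K=I$. Constants $C$ may depend on the graph but not on $\delta$. For each block put

$$J=A\cup W,\qquad H=X_B'X_J,$$

so that $H$ is $N\times N$. Put $d_{bl}=x_{w_{bl}}-x_{w_l}$. For $0<\delta<1$, let $\mathcal A_\delta$ be the event that

- every column other than a copy has length less than 2;
- $\|H^{-1}\|<2$ in every block;
- $|d_{bl}|<\delta$ for all $b$ and $l$.

The first two requirements do not involve the copies. They define an open set, which is non-empty because we may take $X_B=X_J=I$ in every block. The third confines each of the $Nh$ copies to a ball of radius $\delta$ in $\mathbb R^N$. Therefore

$$P(\mathcal A_\delta)\ge\delta^{N^2h}/C. \tag{12}$$

*Step 3: each level gains a factor $\delta$.* Let $X\in\mathcal A_\delta$, and let $\tilde X$ be any $N\times v$ matrix with $T(\tilde X)=T(X)$. The two matrices have the same column lengths, and $|\tilde d_{bl}|=|d_{bl}|$. Let $\Delta_k$ be the largest value of $\|H-\tilde H\|$ over the blocks at level $k$.

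The columns of $H$ indexed by $A$ are part of $T$. For the $b$th vertex $s$ of $B$, the other entries are

$$x_s'x_{w_l}=x_s'x_{w_{bl}}-x_s'd_{bl}, \tag{13}$$

and the first term on the right is part of $T$. Thus $\Delta_k\le C\delta$ at every level. For small $\delta$, it follows that in every block $\tilde H$ is invertible and

$$\|H^{-1}-\tilde H^{-1}\|\le C\|H-\tilde H\|.$$

Suppose $s$ lies at level $k<L$, and mark the child block $(b,l)$ by a subscript $*$. Since $X_{J_*}H_*^{-1}X_{B_*}'=I$,

$$x_s'd_{bl}=(d_{bl}'X_{J_*})\,H_*^{-1}\,(X_{B_*}'x_s).$$

The same identity holds for $\tilde X$. By the choice of edges, both bracketed factors are functions of $T$. The first has length at most $C\delta$ and the second at most $C$. Combining this with (13) gives $\Delta_k\le C\delta\,\Delta_{k+1}$. Hence

$$\Delta_1\le C\delta^L. \tag{14}$$

*Step 4: no unbiased estimator.* Use the block at level 1 to define $u(X)\in\mathbb R^v$ by

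$$u_j=1,\qquad u_J=-H^{-1}X_B'x_j,$$

with all other entries zero. Then $Xu(X)=0$, and likewise $\tilde Xu(\tilde X)=0$. Since $X_B'x_j$ is part of $T$, (14) gives $|u(X)-u(\tilde X)|\le C\delta^L$.

Suppose $\beta_j$ has an unbiased estimator, and take $f$ from Lemma A.1. Draw $\tilde X$ from the conditional law of the design given $T(X)$. As $f(\tilde X)$ lies in the row space of $\tilde X$, we have $f(\tilde X)'u(\tilde X)=0$. Almost surely on $\mathcal A_\delta$,

$$1=e_j'u(X)=E\big[f(\tilde X)'\{u(X)-u(\tilde X)\}\mid X\big]\le C\delta^L\,E(|f|\mid T).$$

By (12), $E|f|\ge\delta^{N^2h-L}/C=1/(C\delta)$ for all small $\delta$. This contradicts the integrability of $f$. □
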